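# Exact Penalty Thresholds for Convex Relaxations over Stiefel Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

A penalized convex relaxation of an orthogonality-constrained problem is useful when its solution satisfies the original constraints. Known guarantees rest on rank or Mangasarian–Fromovitz conditions. We prove that a local error bound is sufficient. For strictly feasible relaxations, it is also necessary for any guarantee that is uniform over objectives of bounded norm. We determine the exact penalty threshold for convex Lipschitz objectives and bound it by a convex program. Under the hypothesis of Zohrizadeh et al., this reduces the dependence on their inverse singularity measure from quadratic to linear, and our semidefinite bound is optimal within a factor of 4.5. We also construct a convex quadratic relaxation with a dimension-free threshold, treat nonnegativity constraints, and extend the characterization to all quadratically-constrained quadratic programs.

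## 1 Introduction

We study problems of the form

$$\underset{P\in\mathbb R^{n\times m}}{\text{minimize}}\quad \varphi(P)\triangleq\bar f_0(P)+g_0(P)\tag{1a}$$

$$\text{subject to}\quad \bar f_k(P)\le 0,\qquad k\in\mathcal K\triangleq\{1,\dots,p\},\tag{1b}$$

$$P^\top P=I_m.\tag{1c}$$

Here $\bar f_k(P)=\langle M_k,PP^\top\rangle+\langle N_k,P\rangle+q_k$ with $M_k$ symmetric, and $g_0$ is convex and $\ell$-Lipschitz in the Frobenius norm $\|\cdot\|$. Equation (1c) defines the Stiefel manifold $\mathcal S$. We assume that the feasible set $\mathcal F$ is nonempty and that $(M_k,N_k)\neq0$ for $k\in\mathcal K$. Models of this kind are used in dimensionality reduction [Bian and Tao, 2011] and clustering [Han *et al.*, 2017].

Local methods for (1c) range from geodesic schemes [Edelman *et al.*, 1998] to non-smooth primal-dual schemes [Zhu *et al.*, 2026]. To handle (1b) as well, [Zohrizadeh *et al.*, 2019] relaxes (1) to a semidefinite program (SDP) or a convex quadratically-constrained quadratic program (QCQP). It then adds a penalty $-\mu\langle\check P,P\rangle$ built from an initial point $\check P$. That paper takes $g_0(P)=\sum_i|\langle A_i,P\rangle+b_i|$ and $\ell=\sum_i\|A_i\|$, and uses the quantities

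$$s(P)=\max_{P^\top D=0,\ \|D\|\le1}\ \min_{k\in\mathcal K}\,-\langle 2M_kP+N_k,D\rangle,\qquad \beta=\max_{\mathcal S}|\varphi|,$$

$$\psi=2\|M_0\|+\|N_0\|+\ell,\qquad \kappa=4\max_{k\in\mathcal K}\|M_k\|+\max_{k\in\mathcal K}\|N_k\|.$$

Its Theorem 1 asserts that the relaxation has a unique solution, feasible for (1) and no worse than $\check P$, whenever $\check P\in\mathcal F$, $s(\check P)>0$, and

$$\mu>\max\{\beta^{-1}\psi^2,\ \beta(26\kappa)^2s(\check P)^{-2},\ 144\beta\}.\tag{2}$$

The hypothesis $s(\check P)>0$ is a strong form of the Mangasarian–Fromovitz constraint qualification (MFCQ). It fails at every point when $m=n$, when (1b) encodes an equation, or when (1b) is $P\ge0$ with $m\ge2$.

Related guarantees also assume regular constraint gradients. The paper [Kheirandishfard *et al.*, 2018] uses an MFCQ condition for bilinear matrix inequalities. For general QCQPs, [Madani *et al.*, 2020; Madani *et al.*, 2022] assume linear independence (LICQ), and the latter obtains a threshold linear in the inverse of the least singular value of the active Jacobian. The paper [Cifuentes *et al.*, 2022] proves SDP exactness near smooth points of a quadratic variety where the Jacobian rank equals the codimension. Without (1b), [Tang *et al.*, 2026] proves exactness of the Shor relaxation when the linear term dominates. Error bounds are used in [Liu *et al.*, 2024] to obtain exact concave penalties, which leave the problem non-convex.

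### 1.1 Contributions

We identify the exact penalty threshold (Theorem 1) and characterize the feasible points at which it is finite (Theorem 2). A computable bound (Theorem 3) lowers (2) to $4.5\,\psi\kappa/s(\check P)$ for the SDP relaxation, and no constant below 1 is possible. For the QCQP relaxation of [Zohrizadeh *et al.*, 2019], we show that (2) is insufficient in high dimension. We give a valid threshold for it, and restore a dimension-free one by adding $O(m^2+p)$ convex quadratic constraints.

Theorem 4 replaces LICQ by an error bound in the feasible-start theorems of [Madani *et al.*, 2020; Madani *et al.*, 2022], again with a converse. Theorem 5 determines the threshold for $P\ge0$ up to an absolute constant, although MFCQ and LICQ fail at every feasible point. To our knowledge, no earlier result characterizes when these penalized relaxations succeed.

### 1.2 Notation

The spectral and nuclear norms are $\|\cdot\|_2$ and $\|\cdot\|_*$, and $\|\cdot\|_\infty$ is the largest absolute row sum. We write $\mathbb S_o$ and $\mathbb S_o^+$ for the symmetric and positive semidefinite matrices of order $o$. The Frobenius distance to a set $\mathcal G$ is $d_{\mathcal G}$, and $[a]_+=\max\{a,0\}$. Finally, $\delta(P)\triangleq m-\|P\|^2$.

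## 2 Problem Formulation

Following [Zohrizadeh *et al.*, 2019], let $X\in\mathbb S_n$ stand for $PP^\top$ and put $f_k(P,X)=\langle M_k,X\rangle+\langle N_k,P\rangle+q_k$. The only non-convex constraints are then

$$P^\top P=I_m,\qquad X=PP^\top.\tag{3}$$

### 2.1 Convex Relaxation

Let $\mathcal V_o=\{H\in\mathbb S_o: H_{ii}+H_{jj}\ge2|H_{ij}|\ \text{for all } i,j\}$. Fix closed convex cones with $\mathbb S_m^+\subseteq\mathcal C\subseteq\mathcal V_m$ and $\mathbb S_n^+\subseteq\mathcal D\subseteq\mathcal V_n$, and relax (3) to the compact convex set

$$\mathcal B=\{(P,X):\ I_m-P^\top P\in\mathcal C,\ \ X-PP^\top\in\mathcal D,\ \ \operatorname{tr}X=m\}.$$

On $\mathcal B$, both residual matrices have trace $\delta(P)\ge0$, and (3) holds exactly when $\delta(P)=0$. The cones enter our bounds through constants $c\ge1$ and $\chi_0,\dots,\chi_p$ such that

$$\|E\|\le c\operatorname{tr}E\quad(E\in\mathcal C),\qquad |\langle M_k,H\rangle|\le\chi_k\operatorname{tr}H\quad(H\in\mathcal D).\tag{4}$$

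Necessarily $\chi_k\ge\|M_k\|_2$.

**Semidefinite Programming Relaxation.** For $(\mathcal C,\mathcal D)=(\mathbb S_m^+,\mathbb S_n^+)$, we take $c=1$ and $\chi_k=\|M_k\|_2$.

**Convex Quadratic Relaxation.** For $(\mathcal C,\mathcal D)=(\mathcal V_m,\mathcal V_n)$, summing the inequalities $E_{ij}^2\le(E_{ii}^2+E_{jj}^2)/2$ gives $c=\sqrt m$. The inequalities $|H_{ij}|\le(H_{ii}+H_{jj})/2$ give $\chi_k=\|M_k\|_\infty$.

**Reinforced Quadratic Relaxation.** These dimension factors can be removed without semidefinite constraints.

**Proposition 1.** *Let $u_1,\dots,u_T$ be independent standard Gaussian vectors in $\mathbb R^m$, with $T\ge C_0(m^2+\log(1/\eta))$ for an absolute constant $C_0$. With probability at least $1-\eta$, every $E\in\mathbb S_m$ with $u_i^\top Eu_i\ge0$ for all $i$ satisfies $\|E\|\le10\operatorname{tr}E$.*

This is a real, conic variant of the sparsification of quantum measurements in [Aubrun and Lancien, 2016]. A direct proof is in Section 5. Fix such vectors and take

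$$\mathcal C=\{E\in\mathcal V_m:u_i^\top Eu_i\ge0\ \ \forall i\},\qquad \mathcal D=\{H\in\mathcal V_n:|\langle M_k,H\rangle|\le\|M_k\|_2\operatorname{tr}H,\ \ 0\le k\le p\}.$$

The added constraints read $\|Pu_i\|^2\le\|u_i\|^2$ and $\langle\|M_k\|_2I_n\pm M_k,\,X-PP^\top\rangle\ge0$, so they are convex and quadratic. Now $c=10$ and $\chi_k=\|M_k\|_2$.

## 3 Penalization

For $\check P\in\mathcal S$ and $\mu>0$, the penalized relaxation is

$$\underset{(P,X)\in\mathcal B}{\text{minimize}}\quad f_0(P,X)+g_0(P)-\mu\langle\check P,P\rangle\qquad\text{subject to}\quad f_k(P,X)\le0,\ \ k\in\mathcal K.\tag{5}$$

It is *tight* if it has a unique solution and that solution satisfies (3). It is *strictly feasible* if some feasible pair has $I_m-P^\top P\in\operatorname{int}\mathcal C$ and $X-PP^\top\in\operatorname{int}\mathcal D$. The inequalities $f_k\le0$ need not be strict.

Let $\mathcal P$ be the projection of the feasible set of (5) onto $P$. It is compact and convex, and $\mathcal F=\{P\in\mathcal P:\delta(P)=0\}$. For the SDP relaxation, set

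$$\kappa_k=4\|M_k\|_2+\|N_k\|_2,\qquad \bar r=1.\tag{6a}$$

For all other cones, set

$$\kappa_k=5\big[c(2\|M_k\|+\|N_k\|)+\chi_k\big],\qquad \bar r=1/(4c).\tag{6b}$$

**Definition 1.** *With $\inf\emptyset=\infty$, the tightness radius of $Y\in\mathbb R^{n\times m}$ is*

$$\rho(Y)\triangleq\inf_{P\in\mathcal P\setminus\mathcal F}\ \max_{Q\in\mathcal F}\ \frac{[\langle Y,Q-P\rangle]_+}{\|Q-P\|}.$$

**Definition 2.** *A point $\check P\in\mathcal F$ satisfies the error bound with constants $\tau,r>0$ if*

$$d_{\mathcal F}(Q)\le\tau\max_{k\in\mathcal K}\,[\bar f_k(Q)]_+/\kappa_k\qquad\text{for all }Q\in\mathcal S\text{ with }\|Q-\check P\|\le r.$$

This property is also called metric subregularity. Whether it holds does not depend on the cones. It is implied by the usual MFCQ, and hence by LICQ [Robinson, 1976].

**Theorem 1.** *Let $\check P\in\mathcal S$, feasible or not. Put $\rho=\rho(\check P)$ and $L=\|2M_0\check P+N_0\|+\ell$.*

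*(a) If $\rho>0$ and*

$$\mu>\frac L\rho+\chi_0\Big[2+\Big(1+\frac{d_{\mathcal F}(\check P)}{\rho}\Big)^2\Big],\tag{7}$$

*then (5) is tight, and its solution $P^*$ is the unique global minimizer of $\varphi(P)+\frac\mu2\|P-\check P\|^2$ over $\mathcal F$. If $\check P\in\mathcal F$, then (7) reads $\mu>L/\rho+3\chi_0$, and*

$$\varphi(P^*)\le\varphi(\check P)-\tfrac\mu2\|P^*-\check P\|^2.\tag{8}$$

*(b) If $\mu\rho<L'$, there is a linear objective $\langle N_0,P\rangle$ with $\|N_0\|<L'$ for which (5) is not tight.*

*Proof.* Deferred to Section 5. □

Thus $L/\rho$ is the exact threshold for the class of convex $L$-Lipschitz objectives $g_0$. The next theorem says when it is finite.

**Theorem 2.** *Let $\check P\in\mathcal F$.*

*(a) We have $\rho(\check P)>0$ if and only if there is a constant $C$ with $d_{\mathcal F}(P)\le C\delta(P)$ for all $P\in\mathcal P$ near $\check P$.*

*(b) If $\check P$ satisfies the error bound, then $\rho(\check P)\ge\frac14\min\{r,(c+\tau)^{-1}\}$. Consequently, (5) is tight and (8) holds whenever*

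$$\mu>4L\max\{r^{-1},\,c+\tau\}+3\chi_0.$$

*(c) Conversely, if (5) is strictly feasible and $\rho(\check P)>0$, then $\check P$ satisfies the error bound.*

*Proof.* Deferred to Section 5. □

**Remark 1.** Under strict feasibility, one value of $\mu$ works for all linear objectives of norm at most one if and only if the error bound holds. The guarantee (2) is uniform in this sense. An individual objective may still give a tight relaxation when $\rho=0$. If the SDP relaxation is strictly feasible, so are all the others, and they all have positive radius at the same feasible points.

Strict feasibility cannot be dropped from (c). For $(n,m)=(2,1)$ and the constraint $P_1\ge1$, we have $\mathcal P=\mathcal F$, but the error bound fails.

The radius can also be bounded from below by convex optimization.

**Theorem 3.** *Every $\check P\in\mathcal S$ satisfies $\rho(\check P)\ge\sigma(\check P)$, where $\sigma(\check P)$ is the optimal value of the convex program*

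$$\begin{aligned}\underset{0\le r\le\bar r,\ D}{\text{maximize}}\quad& r-\|D\|\\ \text{subject to}\quad&\check P^\top D+D^\top\check P=0,\\ &\bar f_k(\check P)+\langle2M_k\check P+N_k,D\rangle+\kappa_k\big(\tfrac12\|D\|^2+1-\sqrt{1-r^2}\big)\le0,\quad k\in\mathcal K.\end{aligned}\tag{9}$$

*If $\check P\in\mathcal F$ and $s(\check P)>0$, then $\sigma(\check P)\ge s(\check P)/(3\bar\kappa)$. In that case (5) is tight and (8) holds for*

$$\mu>\frac{3L\bar\kappa}{s(\check P)}+3\chi_0.\tag{10}$$

*Here $\bar\kappa$ equals $\kappa$, $5\sqrt n\,\kappa$ and $50\kappa$ for the SDP, quadratic and reinforced relaxations, respectively.*

*Proof.* Deferred to Section 5. □

**Remark 2.** We have $L\le\psi$, $2\|M_0\|_2\le\psi$ and $s\le\kappa$. For the SDP relaxation, the right side of (10) is therefore at most $4.5\,\psi\kappa/s$. The right side of (2) is at least $26\,\psi\kappa/s$, the geometric mean of its first two entries, and it grows like $s^{-2}$.

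Program (9) also exploits slack. If $\bar f_k(\check P)\le-\gamma\kappa_k$ for all $k$, then $D=0$ gives $\rho\ge\min\{\bar r,\sqrt\gamma\}$. The resulting threshold grows like $\gamma^{-1/2}$, compared with $\gamma^{-1}$ in Theorem 1 of [Madani *et al.*, 2022].

### 3.1 Sequential Penalized Relaxation

The scheme of [Zohrizadeh *et al.*, 2019] solves (5) with $\check P=P^j$ and projects the solution onto $\mathcal S$ to obtain $P^{j+1}$. One value of $\mu$ suffices for the whole run.

**Corollary 1.** *Let $P^0\in\mathcal F$, and suppose that every point of $\mathcal F_0=\{P\in\mathcal F:\varphi(P)\le\varphi(P^0)\}$ satisfies an error bound. Then $\rho_0=\inf_{\mathcal F_0}\rho$ is positive. For $\mu>\psi/\rho_0+3\chi_0$, every round is tight and*

$$\sum_{j\ge0}\|P^{j+1}-P^j\|^2\le\frac2\mu\Big(\varphi(P^0)-\min_{\mathcal F}\varphi\Big).$$

*If $g_0$ is piecewise linear, the iterates converge to a limiting stationary point of (1).*

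### 3.2 General Quadratic Constraints

Now delete (1c), and let $\mathcal G$ be the set defined by (1b). With equations written as pairs of inequalities, this covers every QCQP. The relaxations of [Madani *et al.*, 2020; Madani *et al.*, 2022] are instances of

$$\begin{aligned}\text{minimize}\quad& f_0(P,X)+g_0(P)+\tfrac\mu2\big(\operatorname{tr}X-2\langle\check P,P\rangle+\|\check P\|^2\big)\\ \text{subject to}\quad& X-PP^\top\in\mathcal D,\qquad f_k(P,X)\le0,\quad k\in\mathcal K.\end{aligned}\tag{11}$$

Here tightness means that the solution is unique and has $X=PP^\top$.

**Theorem 4.** *Let $\check P\in\mathcal G$, and suppose that*

$$d_{\mathcal G}(P)\le\tau\max_{k\in\mathcal K}[\bar f_k(P)]_+\qquad\text{whenever }\|P-\check P\|\le r.\tag{12}$$

*Then (11) is tight and (8) holds for*

$$\mu>\max\Big\{6\chi_0,\ \ 3L/r,\ \ 27L\tau\max_{k\in\mathcal K}\chi_k\Big\}.$$

*Conversely, suppose that some feasible pair has $X-PP^\top\in\operatorname{int}\mathcal D$. If one value of $\mu$ makes (11) tight for all linear objectives of norm at most one, then (12) holds for some $\tau,r>0$.*

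*Proof.* Deferred to Section 5. □

## 4 Examples and Applications

This section tests the bounds analytically. We first show that they cannot be substantially improved, and then turn to the two applications in [Zohrizadeh *et al.*, 2019].

**Example 1 (the order of (10) is optimal).** Take $(n,m)=(2,1)$ and $0<a<\pi/2$. Impose $P_1\le\cos a$ and let $\check P=(\cos a,\sin a)^\top$, so that $\kappa=1$ and $s=\sin a$. For the objective $\psi P_2$ and $\mu=\psi\kappa/s$, the penalized objective is $-\mu P_1\cos a$. It is minimized along a whole chord, so (5) is not tight for any choice of cones.

**Example 2 (the quadratic relaxation needs the factor $\sqrt n$).** Take $m=1$, $\check P=e_1$, the constraint $P_2\le0$, $N_0=0$, $g_0=0$, $q_0=0$, and

$$M_0=e_1w^\top+we_1^\top,\qquad w=(e_2+\dots+e_n)/\sqrt{n-1}.$$

Then $s=\kappa=\beta=1$ and $\psi^2=8$, so (2) reads $\mu>676$. The pair $P=0$, $X=e_1e_1^\top-\frac12\sqrt{n-1}\,M_0$ is feasible for (5) with the cones $(\mathcal V_1,\mathcal V_n)$, and its value is $-\sqrt{n-1}$. Every pair satisfying (3) has value at least $-1-\mu$. Tightness therefore fails for $\mu<\sqrt{n-1}-1$.

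Hence Theorem 1 of [Zohrizadeh *et al.*, 2019] requires a dimension factor for these cones. The underlying gap between $\mathcal V_n$ and $\mathbb S_n^+$ is studied in [Wang and Yoshise, 2021].

### 4.1 Application I: Discriminative Dimensionality Reduction

The model of [Bian and Tao, 2011] minimizes $\max_{i<j}\langle-A^{ij},PP^\top\rangle$ over $\mathcal S$. By the subgradient optimality condition, each solution of its penalized SDP relaxation also solves (5) with $M_0$ a convex combination of the matrices $-A^{ij}$. There are no inequality constraints, so Theorem 3 gives $\rho\ge1$. By Theorem 1, every solution satisfies (3) when $\mu>5\max_{i<j}\|A^{ij}\|$, for any initial point in $\mathcal S$.

### 4.2 Application II: Graph Clustering

The model of [Han *et al.*, 2017] imposes $P\ge0$ with $m\ge2$. The columns of a feasible $\check P$ have disjoint supports. If $D$ is positive on all zero entries of $\check P$, then $\check P^\top D+D^\top\check P$ has positive off-diagonal entries, so $D$ is not tangent to $\mathcal S$. Thus MFCQ and LICQ fail at every feasible point.

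**Theorem 5.** *Let (1b) be $P\ge0$ with $m\ge2$. For $\check P\in\mathcal F$, put $\omega=\min_i\max_j\check P_{ij}$. Then*

$$\frac{\omega}{4c}\le\rho(\check P)\le\omega.$$

*For the cones $(\mathcal V_m,\mathcal V_n)$, the upper bound improves to $\omega/\sqrt{m-1}$.*

*Proof.* Deferred to Section 5. □

The threshold $L/\rho$ is thus of order $L/\omega$ for the SDP and reinforced relaxations, and of order $L\sqrt m/\omega$ for the quadratic one. It is finite exactly when $\check P$ has no zero row. The role of zero rows in error bounds for this set is known from [Qian *et al.*, 2024; Chen *et al.*, 2025].

## 5 Proofs

We begin with an identity and three lemmas. For $Q\in\mathcal S$ and arbitrary $P,Z$,

$$2\langle Z,Q-P\rangle=\delta(P)+\|P-Z\|^2-\|Q-Z\|^2.\tag{13}$$

In particular, if $P$ maximizes $\langle Z,\cdot\rangle$ over $\mathcal P$, then

$$\delta(P)+\|P-Z\|^2\le d_{\mathcal F}(Z)^2.\tag{14}$$

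Call $Z$ *loose* if some such maximizer lies outside $\mathcal F$. The remaining matrices form an analogue of the SDP-exact region of [Cifuentes *et al.*, 2020]. The first lemma uses a distance penalty in the manner of [Clarke, 1983].

**Lemma 1.** *The radius $\rho(Y)$ is the distance from $Y$ to the set of loose matrices. In particular, $\rho(Y)\ge\rho(W)-\|Y-W\|$ for all $W$. Moreover,*

$$\rho(Y)\le\|Y-P\|+\frac{\delta(P)}{2d_{\mathcal F}(P)}\qquad\text{for all }P\in\mathcal P\setminus\mathcal F.\tag{15}$$

*Proof.* Let $Z$ be loose with maximizer $P\notin\mathcal F$. Every $Q\in\mathcal F$ satisfies $\langle Y,Q-P\rangle\le\langle Y-Z,Q-P\rangle$, so $\rho(Y)\le\|Y-Z\|$.

Conversely, let $t>0$ be smaller than the stated distance, and fix $P\in\mathcal P\setminus\mathcal F$. Let $Q$ maximize $\langle Y,Q\rangle-t\|Q-P\|$ over $\mathcal P$. By convex optimality, $Q$ maximizes $\langle Y-tU,\cdot\rangle$ over $\mathcal P$ for some $U$ with $\|U\|\le1$. Since $Y-tU$ is not loose, $Q\in\mathcal F$. Comparison with $P$ gives $\langle Y,Q-P\rangle\ge t\|Q-P\|$. Hence $\rho(Y)\ge t$.

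Finally, (13) with $Z=P$ gives $\langle P,Q-P\rangle\le\delta(P)/2$ for $Q\in\mathcal F$. Writing $Y=(Y-P)+P$ in Definition 1 yields (15). □

The second lemma bounds the cost of rounding to the manifold.

**Lemma 2.** *Let $(P,X)\in\mathcal B$, and let $Q$ be a polar factor of $P$, which is a nearest point of $\mathcal S$. Put $e=\|Q-P\|$ and $\delta=\delta(P)$. Then $e\le c\delta$, and*

$$\bar f_k(Q)-f_k(P,X)\le\begin{cases}\kappa_k\delta&\text{in case (6a)},\\ \kappa_k(\delta+e^2)/5&\text{in case (6b)}.\end{cases}$$

*Proof.* Let $\sigma_j$ be the singular values of $P$. Then

$$e^2=\sum_j(1-\sigma_j)^2\le\sum_j(1-\sigma_j^2)^2=\|I_m-P^\top P\|^2\le c^2\delta^2.$$

The matrix $K=(Q-P)(Q-P)^\top+X-PP^\top$ lies in $\mathcal D$ and has trace $e^2+\delta$. Expanding gives

$$\bar f_k(Q)-f_k(P,X)=\langle2M_kQ+N_k,Q-P\rangle-\langle M_k,K\rangle.$$

Case (6b) follows from Cauchy–Schwarz and (4). In case (6a), all $\sigma_j\le1$, so $\operatorname{tr}K=2\sum_j(1-\sigma_j)=2\|Q-P\|_*\le2\delta$. By duality of the spectral and nuclear norms, the right side is at most $\kappa_k\|Q-P\|_*\le\kappa_k\delta$. □

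The third lemma converts slack in (1b) into a radius.

**Lemma 3.** *Let $0<r\le\bar r$ and $\gamma=1-\sqrt{1-r^2}$. If $W\in\mathcal S$ and $\bar f_k(W)\le-\gamma\kappa_k$ for all $k\in\mathcal K$, then $\rho(W)\ge r$.*

*Proof.* Let $Z$ be loose, with maximizing pair $(P,X)$ and $\delta=\delta(P)>0$. We must show that $\epsilon\triangleq\|Z-W\|\ge r$.

The pair $(W,WW^\top)\in\mathcal B$ satisfies the inequalities $f_k\le0$ strictly. By Slater's theorem, there are $\lambda_k\ge0$ with $\lambda_kf_k(P,X)=0$ such that $(P,X)$ maximizes $\langle Z,\cdot\rangle-\sum_k\lambda_kf_k$ over $\mathcal B$. Put $\Lambda=\sum_k\lambda_k\kappa_k$. Comparison with $(W,WW^\top)$ gives

$$\gamma\Lambda\le\langle Z,P-W\rangle.\tag{16}$$

*Case (6a).* Put $M=\sum_k\lambda_kM_k$, $N=\sum_k\lambda_kN_k$ and $A=M-\lambda_{\min}(M)I_n\succeq0$. For fixed $P$, the least value of $\langle M,X\rangle$ on $\mathcal B$ is $\langle A,PP^\top\rangle+m\lambda_{\min}(M)$. Hence $P$ maximizes the concave function $\langle Z-N,P\rangle-\langle A,PP^\top\rangle$ over the spectral unit ball. It therefore maximizes $\langle Z-N-2AP,\cdot\rangle$ over that ball.

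A linear form of full column rank is maximized there only by its polar factor. Since $P\notin\mathcal S$, the matrix $Z-N-2AP$ is rank deficient. If $z_1\ge\dots\ge z_m$ are the singular values of $Z$, it follows that $z_m\le\|N\|_2+4\|M\|_2\le\Lambda$. Using $\langle Z,P\rangle\le\|Z\|_*$ and (16),

$$\epsilon^2=\sum_j(z_j-1)^2+2\big(\|Z\|_*-\langle Z,W\rangle\big)\ge(z_m-1)^2+2\gamma z_m\ge2\gamma-\gamma^2=r^2.$$

*Case (6b).* Suppose that $\epsilon<r$. By (13) and (16), $2\gamma\Lambda\le\epsilon^2<r^2\le2\gamma$, so $\Lambda<1$. By (14), $\delta\le\epsilon^2$ and $\|P-Z\|\le\epsilon$.

Take $Q$ and $e$ from Lemma 2. Since $c\epsilon\le1/4$, we have $e\epsilon\le\delta/4$ and $e^2\le c^2\epsilon^2\delta\le\delta/16$. Then (13) gives

$$\langle Z,Q-P\rangle\ge\tfrac12(\delta-2e\epsilon-e^2)\ge\tfrac7{32}\delta.$$

On the other hand, maximality of $(P,X)$ over $\mathcal B$ and Lemma 2 give

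$$\langle Z,Q-P\rangle\le\sum_k\lambda_k\big(\bar f_k(Q)-f_k(P,X)\big)\le\tfrac{17}{80}\delta.$$

Since $17/80<7/32$, this is a contradiction. □

*Proof of Theorem 1.* (a) We reduce to a nearby linear objective, a step that also appears in [Tang *et al.*, 2026]. Put $A=M_0+\chi_0I_n$. By (4), $0\preceq A\preceq2\chi_0I_n$ and $\langle A,H\rangle\ge0$ on $\mathcal D$. The objective of (5) is therefore at least the convex function

$$h(P)=\langle A,PP^\top\rangle-\chi_0m+\langle N_0,P\rangle+q_0+g_0(P)-\mu\langle\check P,P\rangle,$$

with equality when $P\in\mathcal F$.

It suffices to show that every minimizer of $h$ over $\mathcal P$ lies in $\mathcal F$. The minimizers then form a convex subset of a sphere, hence a single point $P^*$. It follows that $(P^*,P^*P^{*\top})$ is the only solution of (5).

Let $P$ be a minimizer and put $\nu=\mu-2\chi_0>0$. For some $G\in\partial g_0(P)$, the point $P$ maximizes $\langle\mu\check P-2AP-N_0-G,\cdot\rangle$ over $\mathcal P$. This coefficient matrix equals $\nu Z$, where $Z=\check P+U$ and

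$$\nu U=-(2M_0\check P+N_0+G)-2A(P-\check P).\tag{17}$$

Suppose that $P\notin\mathcal F$. Then $Z$ is loose, so $u\triangleq\|U\|\ge\rho$ by Lemma 1. Put $R=P-Z$ and $d=d_{\mathcal F}(\check P)$. By (14), $\|R\|\le u+d$. Since $P-\check P=U+R$,

$$\langle A(P-\check P),U\rangle=\langle A(U+\tfrac12R),U+\tfrac12R\rangle-\tfrac14\langle AR,R\rangle\ge-\tfrac12\chi_0(u+d)^2.$$

The inner product of (17) with $U$ now gives $\nu u^2\le Lu+\chi_0(u+d)^2$. Thus $\nu\le L/\rho+\chi_0(1+d/\rho)^2$, contrary to (7).

The remaining claims follow from the identity $-\mu\langle\check P,P\rangle=\frac\mu2\|P-\check P\|^2-\mu m$ on $\mathcal F$.

(b) By Lemma 1, there is a loose $Z$ with $\|Z-\check P\|<L'/\mu$. Take $N_0=\mu(\check P-Z)$. The objective of (5) becomes $-\mu\langle Z,P\rangle$, which has a minimizer outside $\mathcal F$. □

*Proof of Theorem 2.* (a) The case $\mathcal P=\mathcal F$ is trivial. Otherwise, if $\rho=\rho(\check P)>0$, then (15) gives $d_{\mathcal F}(P)\le\delta(P)/\rho$ for all $P\in\mathcal P$ with $\|P-\check P\|\le\rho/2$.

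For the converse, choose $\theta>0$ such that

$$2\theta\,d_{\mathcal F}(P)\le\delta(P)\qquad\text{for all }P\in\mathcal P\text{ with }\|P-\check P\|\le\theta.\tag{18}$$

We claim that $\rho(\check P)\ge\theta/2$. Otherwise there is a loose $Z$, with maximizer $P\notin\mathcal F$, such that $\epsilon=\|Z-\check P\|<\theta/2$. By (14), $\|P-Z\|\le\epsilon$. Hence $d=d_{\mathcal F}(P)$ satisfies $0<d\le\|P-\check P\|\le2\epsilon<\theta$. Substituting $d_{\mathcal F}(Z)\le d+\|P-Z\|$ in (14) gives

$$\delta(P)\le d^2+2d\epsilon\le4\epsilon d<2\theta d,$$

contrary to (18).

(b) We verify (18) for $\theta=\frac12\min\{r,(c+\tau)^{-1}\}$. Let $(P,X)$ be feasible for (5) with $\|P-\check P\|\le\theta$, and take $Q$ and $e$ from Lemma 2. Then $e\le\theta$, so $\|Q-\check P\|\le r$ and $e^2\le\theta c\,\delta(P)\le\delta(P)/2$. In both cases, Lemma 2 gives $\bar f_k(Q)\le\kappa_k\delta(P)$. Therefore

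$$d_{\mathcal F}(P)\le e+d_{\mathcal F}(Q)\le(c+\tau)\delta(P),$$

which implies (18). The threshold follows from Theorem 1.

(c) We use Hoffman's bound: the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining constraints [Hoffman, 1952]. We then average with an interior point, as in [Robinson, 1975]. Implied constants below do not depend on $Q$.

Let $Q\in\mathcal S\setminus\mathcal F$ be near $\check P$ and put $v=\max_k[\bar f_k(Q)]_+$. Note that $v\to0$ as $Q\to\check P$. Hoffman's bound gives a pair $(P_1,X_1)$ within $O(v)$ of $(Q,QQ^\top)$ that satisfies $\operatorname{tr}X_1=m$ and all the inequalities $f_k\le0$. Its residuals $E_1=I_m-P_1^\top P_1$ and $H_1=X_1-P_1P_1^\top$ are $O(v)$.

Let $(P_\circ,X_\circ)$ be strictly feasible, with residuals $E_\circ$ and $H_\circ$. For $t\in[0,1]$, put $(P_t,X_t)=(1-t)(P_1,X_1)+t(P_\circ,X_\circ)$. Matrix convexity gives

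$$I_m-P_t^\top P_t\succeq tE_\circ+(1-t)E_1,\qquad X_t-P_tP_t^\top\succeq tH_\circ+(1-t)H_1.$$

Take $t=C_1v$ with $C_1$ a sufficiently large constant, so that $t\le1$ for $Q$ close to $\check P$. Since $E_\circ$ and $H_\circ$ are interior points, the right sides lie in $\mathcal C$ and $\mathcal D$. Hence $P_t\in\mathcal P$. Also $\|P_t-Q\|=O(v)$, so $\delta(P_t)=O(v)$. Part (a) yields $d_{\mathcal F}(Q)\le\|Q-P_t\|+C\delta(P_t)=O(v)$. □

*Proof of Theorem 3.* Let $(r,D)$ be feasible for (9). We may assume $r>0$. The geodesic of $\mathcal S$ with $W(0)=\check P$ and $\dot W(0)=D$ has constant speed $\|D\|$ and satisfies $\ddot W=-W\dot W^\top\dot W$ [Edelman *et al.*, 1998]. Thus $\|\ddot W\|_*=\|D\|^2$, and

$$\frac{d^2}{dt^2}\bar f_k(W)=2\langle M_k\dot W,\dot W\rangle+\langle2M_kW+N_k,\ddot W\rangle\le(4\|M_k\|_2+\|N_k\|_2)\|D\|^2\le\kappa_k\|D\|^2.$$

By Taylor's theorem and (9), $W(1)$ satisfies the hypothesis of Lemma 3. Lemma 1 then gives $\rho(\check P)\ge r-\|W(1)-\check P\|\ge r-\|D\|$.

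Now let $\check P\in\mathcal F$, and let $D_0$ attain $s=s(\check P)>0$. From (6) and $\|M_k\|_\infty\le\sqrt n\|M_k\|$, we have $\kappa_k\le\bar\kappa$ for each of the three relaxations. Since $s\le\kappa$, we also have $u\triangleq s/\bar\kappa\le\bar r$.

Take $D=uD_0/3$ and $r=2u/3$. For $r\le4/5$ we have $1-\sqrt{1-r^2}\le\frac58r^2$. The left side of each inequality in (9) is therefore at most

$$\bar\kappa u^2\big(-\tfrac13+\tfrac1{18}+\tfrac5{18}\big)=0.$$

Hence $\sigma(\check P)\ge u/3$, and (10) follows from Theorem 1. □

*Proof of Corollary 1.* The case $\mathcal P=\mathcal F$ has $\rho_0=\infty$. Otherwise $\rho$ is continuous by Lemma 1 and positive on the compact set $\mathcal F_0$ by Theorem 2, so $\rho_0>0$. Since $L\le\psi$ on $\mathcal S$, Theorem 1 applies inductively. Summing (8) gives the bound.

The iterates are exact proximal points of $\varphi$ plus the indicator function of $\mathcal F$. Consider any semialgebraic function that is bounded below and continuous on its closed domain. Every bounded proximal sequence of such a function, with fixed step, converges to a point where zero is a limiting subgradient [Attouch and Bolte, 2009]. This proves the last claim. □

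*Proof of Theorem 4.* Put $\Phi(P)=\varphi(P)+\frac\mu2\|P-\check P\|^2$. For a feasible pair, write $t=\|P-\check P\|$ and $\Delta=\operatorname{tr}(X-PP^\top)$. Since $\mu>6\chi_0$, the objective of (11) is at least

$$\Phi(P)+\tfrac\mu3\Delta\ \ge\ \Phi(\check P)-Lt+\tfrac\mu3(t^2+\Delta).$$

Hence solutions exist, and each has $t\le3L/\mu\le r$.

Fix a solution, and let $Q\in\mathcal G$ be nearest to $P$. By (4), $\bar f_k(P)\le\chi_k\Delta$, so (12) gives $\|Q-P\|\le\tau\Delta\max_{k\in\mathcal K}\chi_k$. Both $P$ and $Q$ lie within $2t$ of $\check P$. On that ball, $\Phi$ has Lipschitz constant at most $L+2t(\mu+2\chi_0)\le9L$. Comparison with $(Q,QQ^\top)$ gives

$$\tfrac\mu3\Delta\le\Phi(Q)-\Phi(P)\le9L\tau\Delta\max_{k\in\mathcal K}\chi_k,$$

so $\Delta=0$. The midpoint of two distinct solutions would be a solution with $\Delta>0$, so the solution is unique. Comparison with $\check P$ gives (8).

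For the converse, fix a feasible pair $(P,X)$ with $t\le1/(2\mu)$. Solve (11) with the objective $\|\cdot-P\|$. Any solution also solves (11) for a linear objective of norm at most one. It therefore has the form $(Q,QQ^\top)$ with $Q\in\mathcal G$. Comparison with $(P,X)$ gives

$$\|Q-P\|\le\tfrac\mu2\big(\Delta+t^2-\|Q-\check P\|^2\big)\le\tfrac\mu2\Delta+\mu t\|Q-P\|.$$

Thus $d_{\mathcal G}(P)\le\mu\Delta$.

Finally, let $Y$ be near $\check P$ and put $v=\max_k[\bar f_k(Y)]_+$. Apply the construction in the proof of Theorem 2(c) to $(Y,YY^\top)$, omitting the trace constraint and the cone $\mathcal C$. It gives a feasible pair within $O(v)$, and this pair has $\Delta=O(v)$. Hence $d_{\mathcal G}(Y)=O(v)$. □

*Proof of Theorem 5.* *Lower bound.* Assume $\omega>0$, so that the column supports $\mathcal I_1,\dots,\mathcal I_m$ of $\check P$ partition the rows. Let $Z=\check P+V$ with $\|V\|<\omega/(4c)$. Put

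$$z_j=\Big(\sum_{i\in\mathcal I_j}Z_{ij}^2\Big)^{1/2}\in\big[\tfrac34,\tfrac54\big].$$

Define $Q\in\mathcal F$ by $Q_{ij}=Z_{ij}/z_j\ge3\omega/5$ for $i\in\mathcal I_j$, with all other entries zero. Let $S=\operatorname{diag}(z)+\Gamma$, where $\Gamma$ is symmetric with zero diagonal and

$$\Gamma_{jk}=\frac5{3\omega}\max\Big\{\max_{i\in\mathcal I_j}|V_{ik}|,\ \max_{i\in\mathcal I_k}|V_{ij}|\Big\}\qquad(j\ne k).$$

The matrix $QS-Z$ is entrywise nonnegative and vanishes on the support of $Q$. Each entry of $V$ occurs for at most one pair $\{j,k\}$, so $c\|\Gamma\|\le5\sqrt2/12<3/4$.

For $P\in\mathcal P$ with $P\ne Q$, the matrix $K=(Q-P)^\top(Q-P)+I_m-P^\top P$ lies in $\mathcal C$ and has positive trace. Since $P\ge0$,

$$\langle Z,Q-P\rangle\ge\langle QS,Q-P\rangle=\tfrac12\langle S,K\rangle\ge\tfrac12\big(\tfrac34-c\|\Gamma\|\big)\operatorname{tr}K>0.$$

Thus $Z$ is not loose, and Lemma 1 gives the lower bound.

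*Upper bounds.* Any $P\ge0$ with $E=I_m-P^\top P\in\mathcal C$ belongs to $\mathcal P$: take $X=PP^\top+\delta(P)I_n/n$. Fix a positive entry $w=\check P_{ij}$ and let $t\downarrow0$.

For general cones, put $t$ in one position $(i,k)$ with $k\ne j$, and divide columns $j$ and $k$ by $\sqrt{1+wt+t^2}$. For the resulting matrix $P_t$, the only nonzero block of $E$ is

$$\frac1{1+wt+t^2}\begin{bmatrix}wt+t^2&-wt\\-wt&wt\end{bmatrix}\succeq0.$$

So $P_t\in\mathcal P$ and $\delta(P_t)=2wt+O(t^2)$. Each row of a feasible matrix has at most one nonzero entry, so $d_{\mathcal F}(P_t)\ge(1-o(1))t$. Letting $t\to0$ in (15) gives $\rho(\check P)\le w$.

For $\mathcal C=\mathcal V_m$, put $t$ in every position $(i,k)$ with $k\ne j$. Shrink column $j$ to squared norm $1-2wt$ and the other columns to squared norm $1-t^2$. For distinct $k,l\neq j$,

$$E_{jj}=2wt,\qquad E_{kk}=t^2,\qquad |E_{jk}|\le wt,\qquad |E_{kl}|\le t^2,$$

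so $E\in\mathcal V_m$. Again $\delta(P_t)=2wt+O(t^2)$, but now $d_{\mathcal F}(P_t)\ge(1-o(1))t\sqrt{m-1}$. Hence $\rho(\check P)\le w/\sqrt{m-1}$.

If $\omega>0$, choose $w=\omega$. If $\omega=0$, insert a small positive entry in a zero row and normalize its column. These feasible points converge to $\check P$, and their radii tend to zero by the bound just proved. Lemma 1 gives $\rho(\check P)=0$. □

*Proof of Proposition 1.* We use the fourth moment method [Berger, 1997]. Let $\|E\|=1$ and $\operatorname{tr}E<1/10$. For a standard Gaussian $u$, put $\zeta=(\operatorname{tr}E-u^\top Eu)/\sqrt2$. Diagonalizing $E$ gives

$$\mathbb E\zeta=0,\qquad \mathbb E\zeta^2=1,\qquad \mathbb E\zeta^4=3+12\operatorname{tr}(E^4)\le15.$$

Hölder's inequality yields $\mathbb E|\zeta|\ge15^{-1/2}$, so $\mathbb E[\zeta]_+>0.129$. With $a=1/(10\sqrt2)<0.071$, Cauchy–Schwarz gives $\mathbb E[\zeta]_+\le a+\Pr(\zeta\ge a)^{1/2}$. Therefore

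$$\Pr(u^\top Eu<0)\ge\Pr(\zeta\ge a)>0.058^2>1/300.$$

The sets $\{u:u^\top Eu<0\}$ are negativity sets of a function space of dimension $m(m+1)/2$, which bounds their VC dimension. For a class of VC dimension $d$, the $\varepsilon$-net theorem states that $O(\varepsilon^{-1}(d\log(1/\varepsilon)+\log(1/\eta)))$ independent samples meet every member of measure at least $\varepsilon$, with probability at least $1-\eta$ [Blumer *et al.*, 1989]. Take $\varepsilon=1/300$. Then every $E$ as above has $u_i^\top Eu_i<0$ for some $i$, and the claim follows by scaling. □

## 6 Conclusions

A strictly feasible penalized relaxation is tight, uniformly over objectives of bounded norm, exactly when its feasible initial point satisfies an error bound. This holds on Stiefel manifolds and for general QCQPs. On Stiefel manifolds, the threshold is governed by one radius, which a convex program bounds with the optimal dependence on the singularity measure. The reinforced relaxation achieves a dimension-free threshold using only convex quadratic constraints. We have not optimized the number of its constraints or tested it numerically.

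## References

[Attouch and Bolte, 2009] H. Attouch and J. Bolte. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. *Math. Program.*, 116, 2009.

[Aubrun and Lancien, 2016] G. Aubrun and C. Lancien. Zonoids and sparsification of quantum measurements. *Positivity*, 20, 2016.

[Berger, 1997] B. Berger. The fourth moment method. *SIAM J. Comput.*, 26, 1997.

[Bian and Tao, 2011] W. Bian and D. Tao. Max-min distance analysis by using sequential SDP relaxation for dimension reduction. *IEEE TPAMI*, 33, 2011.

[Blumer *et al.*, 1989] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 36, 1989.

[Chen *et al.*, 2025] X. Chen, Y. He, and Z. Zhang. Tight error bounds for the sign-constrained Stiefel manifold. *SIAM J. Optim.*, 35, 2025.

[Cifuentes *et al.*, 2020] D. Cifuentes, C. Harris, and B. Sturmfels. The geometry of SDP-exactness in quadratic optimization. *Math. Program.*, 182, 2020.

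[Cifuentes *et al.*, 2022] D. Cifuentes, S. Agarwal, P. A. Parrilo, and R. R. Thomas. On the local stability of semidefinite relaxations. *Math. Program.*, 193, 2022.

[Clarke, 1983] F. H. Clarke. *Optimization and Nonsmooth Analysis*. Wiley, 1983.

[Edelman *et al.*, 1998] A. Edelman, T. A. Arias, and S. T. Smith. The geometry of algorithms with orthogonality constraints. *SIAM J. Matrix Anal. Appl.*, 20, 1998.

[Han *et al.*, 2017] J. Han, K. Xiong, and F. Nie. Orthogonal and nonnegative graph reconstruction for large scale clustering. In *IJCAI*, 2017.

[Hoffman, 1952] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 49, 1952.

[Kheirandishfard *et al.*, 2018] M. Kheirandishfard, F. Zohrizadeh, and R. Madani. Convex relaxation of bilinear matrix inequalities part I: Theoretical results. In *CDC*, 2018.

[Liu *et al.*, 2024] J. Liu, Y. Liu, W.-K. Ma, M. Shao, and A. M.-C. So. Extreme point pursuit, Parts I and II. arXiv:2403.06506 and arXiv:2403.06513, 2024.

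[Madani *et al.*, 2020] R. Madani, M. Kheirandishfard, J. Lavaei, and A. Atamtürk. Penalized semidefinite programming for quadratically-constrained quadratic optimization. *J. Global Optim.*, 78, 2020.

[Madani *et al.*, 2022] R. Madani, M. Ashraphijuo, M. Kheirandishfard, and A. Atamtürk. Parabolic relaxation for quadratically-constrained quadratic programming, Part II: Theoretical and computational results. arXiv:2208.03625, 2022.

[Qian *et al.*, 2024] Y. Qian, S. Pan, and L. Xiao. Error bound and exact penalty method for optimization problems with nonnegative orthogonal constraint. *IMA J. Numer. Anal.*, 44, 2024.

[Robinson, 1975] S. M. Robinson. An application of error bounds for convex programming in a linear space. *SIAM J. Control*, 13, 1975.

[Robinson, 1976] S. M. Robinson. Stability theory for systems of inequalities, Part II: Differentiable nonlinear systems. *SIAM J. Numer. Anal.*, 13, 1976.

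[Tang *et al.*, 2026] T. Tang, Y. Khoo, Z. Lai, and L.-H. Lim. Quadratic programming on the Stiefel, Grassmann, and flag manifolds in polynomial time. arXiv:2611.37748, 2026.

[Wang and Yoshise, 2021] Y. Wang and A. Yoshise. Evaluating approximations of the semidefinite cone with trace normalized distance. arXiv:2105.13579, 2021.

[Zhu *et al.*, 2026] L. Zhu, W. Ding, S. Liu, and A. M.-C. So. Primal-dual methods for nonsmooth nonconvex optimization with orthogonality constraints. arXiv:2604.04130, 2026.

[Zohrizadeh *et al.*, 2019] F. Zohrizadeh, M. Kheirandishfard, F. Kamangar, and R. Madani. Non-smooth optimization over Stiefel manifolds with applications to dimensionality reduction and graph clustering. In *IJCAI*, 2019.
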